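\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On approximating copulas by normal mixtures: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khaled and Kohn state that every copula density is an $L_1$ limit of
transformed finite normal mixtures, and also of the copula densities of those
mixtures. We obtain both statements by applying one elementary lemma twice.
The mixtures are explicit, they come from a single passage to the limit, and
no theorem on approximation by mixtures or convolutions is assumed. We also
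show that the $L_\infty$ clause of their theorem is false as stated, and we
prove two corrected forms of it. In particular, the copula densities of our
mixtures converge uniformly whenever the target is continuous on the closed
cube.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short, self-contained proof that finite normal mixtures can
reproduce any absolutely continuous copula to any accuracy. Let $c$ be a
copula density on $(0,1)^M$, and let $H_1,\dots,H_M$ be cumulative
distribution functions (CDFs) with densities $h_1,\dots,h_M$. \citet{KK}
approximate $c$ by
\begin{equation}\label{eq:q}
 q(u)=\frac{g\bigl(H_1^{-1}(u_1),\dots,H_M^{-1}(u_M)\bigr)}
           {\prod_{i=1}^M h_i\bigl(H_i^{-1}(u_i)\bigr)},
 \qquad
 g=\sum_{r=1}^R\pi_r\,\phi_{\mu_r,\sigma_rI_M}.
\end{equation}
Here the weights $\pi_r$ are positive and sum to one, and
$\phi_{\mu,\sigma I_M}$ is the normal density with mean $\mu$ and covariance
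matrix $\sigma I_M$. We call such a $g$ a \emph{normal mixture}. For fixed
bounded $h_i$ with non-compact support, their main result makes three
assertions.
\begin{enumerate}
\item[(A)] The error $\|q-c\|_1$ can be made arbitrarily small (their
Theorem~3).
\item[(B)] As this error tends to zero, the copula density of $q$ also tends
to $c$ in $L_1$ (their Theorem~4).
\item[(C)] If $c$ is continuous, then $\|q-c\|_\infty$ can be made arbitrarily
small (the last clause of their Theorem~3).
\end{enumerate}

We prove (A) and (B) in full, and without the conditions on the $h_i$.
Assertion (C) is false: for standard normal $H_i$ it fails for every copula
except the independence copula. We show that it holds on compact subsets of
the open cube if the $h_i$ are continuous and positive. It holds on the whole
cube if $c$ is continuous up to the boundary and the $H_i$ may depend on the
required accuracy.

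Earlier work treats the two steps separately. Behind (A) is the known fact
that normal mixtures are $L_1$-dense among densities on $\R^M$, which
\citet{KK} take from the work of \citet{Bach} on universal series. The
shortest proofs of this fact that we know have two stages. They first quote
the approximate identity theorem, which says that
$f*\phi_{0,\sigma I_M}\to f$ in $L_1$ as $\sigma\to0$. They then fix $\sigma$
and replace the convolution by a finite mixture. \citet{Nguyen} make this
replacement with the Hahn--Banach theorem, for general kernels, while
\citet{Tek} use weak convergence of discrete mixing distributions and
Scheff\'e's theorem. For (B), the only argument we know is that of \citet{KK},
which goes through Pinsker's inequality and does not cover every $c$; see
Note~\ref{note:KL}. The analogue of (B) for weak convergence is known
\citep{LS}, but it gives no information about densities.

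Our proof saves work at both steps. For (A), we round a random vector to a
finite grid and add normal noise. Only a pointwise lower bound on the
resulting density is needed, and Fatou's lemma provides it. With the rounding
deleted, the same lines would prove the Gaussian approximate identity theorem.
Thus the whole argument costs one inequality more than the result that the
two-stage proofs begin by quoting, and their second stage disappears. For (B),
we observe that attaching marginals to a copula density is a linear isometry
of $L_1$. The lemma used for (A) then applies a second time, and no ratio of
densities has to be estimated.

Several ingredients are borrowed. The lemma combines the argument of
\citet{Scheffe} with the usual extension of convergence from a dense set.
Grid mixtures weighted by cell probabilities appear in \citet{Norets}, who
also bounds them from one side only, in order to obtain Kullback--Leibler
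convergence under regularity conditions. Our proof of uniform convergence
treats the copula of the mixture as a partition-of-unity approximation, in the
spirit of \citet{LMT} and \citet{Kulpa}. It also uses the classical fact that
a monotone likelihood ratio implies stochastic ordering \citep{Lehmann}.

Section~\ref{S:L1} states the lemma and the results giving (A) and (B).
Section~\ref{S:sup} deals with (C) and is not needed for them.
Section~\ref{S:concl} concludes, and the proofs are collected in
Appendix~\ref{app}.

\section{Approximation properties of normal mixtures on a grid}\label{S:L1}

We work first on $\R^M$ and then pass to the unit cube. Throughout, a density
is a probability density with respect to Lebesgue measure, $|\cdot|$ is the
Euclidean norm, and $\phi=\phi_{0,I_M}$. Functions on $(0,1)^M$ are extended
by zero when necessary. Both steps rest on the following lemma.

\begin{lemma}\label{lem}
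Let $D\subseteq\R^M$ be open, and let $T,T_1,T_2,\dots$ be linear maps from
$L_1(D)$ to $L_1(\R^M)$ that send densities to densities. Suppose that
\[
 \liminf_{n\to\infty}T_nb\ \ge\ Tb\quad\text{almost everywhere}
\]
for every continuous density $b$ with compact support in $D$. Then
$\|T_nf-Tf\|_1\to0$ for every density $f$ on $D$.
\end{lemma}

\subsection{Approximation on Euclidean space}

Define the rounding map
\[
 \rho_n(t)=\max\bigl\{-n,\ \min\{n,\ \lfloor n^2t\rfloor/n^2\}\bigr\},
\]
and apply it to vectors coordinate by coordinate. It is nondecreasing, takes
finitely many values, and moves each point of $[-n,n]$ by at most $n^{-2}$.
Put
\begin{equation}\label{eq:S}
 S_nf(x)=\int_{\R^M}f(y)\,n^M\phi\bigl(n(\rho_n(y)-x)\bigr)\dd y .
\end{equation}
If $X$ has density $f$ and $Z$ is an independent standard normal vector, then
$S_nf$ is the density of $\rho_n(X)+Z/n$. It is therefore the normal mixture
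\[
 S_nf=\sum_{\mu}\Pr\{\rho_n(X)=\mu\}\,\phi_{\mu,\,n^{-2}I_M}.
\]

\begin{theorem}\label{thm:dense}
For every density $f$ on $\R^M$, $\|S_nf-f\|_1\to0$.
\end{theorem}

\subsection{Approximation of copulas}

Let $H$ be a CDF on $\R^M$ whose marginals $H_i$ have densities $h_i$ and
quantile functions $H_i^{-1}$. Let $\F_H$ and $\F_H^{-1}$ apply $H_i$ and
$H_i^{-1}$, respectively, to the $i$th coordinate, and write
$p_H(x)=\prod_ih_i(x_i)$. For functions $b$ on the cube and $g$ on $\R^M$,
define
\[
 A_Hb=(b\circ\F_H)\,p_H,\qquad B_Hg=(g/p_H)\circ\F_H^{-1}.
\]
In this notation \eqref{eq:q} reads $q=B_Hg$.

By the probability integral transform, $\F_H$ and $\F_H^{-1}$ carry the law
with density $p_H$ and the uniform law to each other, and they are mutually
inverse almost surely under these laws. Hence $B_Hg$ is defined almost
everywhere, the linear map $A_H$ sends densities to densities, and
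\begin{equation}\label{eq:iso}
 \|A_Hb\|_1=\|b\|_1,\qquad A_HB_Hg=g\,\mathbf 1_{\{p_H>0\}}\quad\text{a.e.}
\end{equation}
The formula of \citet{Sklar} takes the following form. A density $g$ with CDF
$G$ has copula density $c_g=B_Gg$, and $g=A_Gc_g$. Conversely, if $c$ is a
copula density, then $A_Hc$ has marginals $H_i$ and copula density $c$.

The second application of Lemma~\ref{lem} shows that $c_g$ depends
continuously on $g$.

\begin{theorem}\label{thm:cont}
If $f,g_1,g_2,\dots$ are densities on $\R^M$ and $\|g_n-f\|_1\to0$, then
$\|c_{g_n}-c_f\|_1\to0$.
\end{theorem}

Assertions (A) and (B) are parts (i) and (iii) of the next theorem.

\begin{theorem}\label{thm:main}
Let $c$ be any copula density, and let $H$ be any CDF on $\R^M$ with
absolutely continuous marginals. Let $g_n$ be the normal mixture $S_nA_Hc$,
and put $q_n=B_Hg_n$ and $c_n=c_{g_n}$. Then the following hold.
\begin{enumerate}
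\item[(i)] $\|q_n-c\|_1\to0$.
\item[(ii)] $\|c_n-c\|_1\to0$.
\item[(iii)] Whenever a sequence of densities on $(0,1)^M$ converges to $c$
in $L_1$, so does the sequence of their copula densities.
\end{enumerate}
\end{theorem}

\begin{note}
If the $h_i$ are positive, then $q_n$ is a density. Its copula density is
$c_n$, because the $H_i$ are strictly increasing. In general
$\int q_n\to1$, and (iii) applies to $q_n/\int q_n$. Integrating (i) and (ii)
shows that the marginals of $q_n$ tend to the uniform density in $L_1$, and
that the distribution functions of $q_n$ and $c_n$ tend uniformly to that of
$c$.
\end{note}

\begin{note}\label{note:KL}
The argument for (B) in \citet{KK} bounds $\|c_g-c\|_1^2$ by
$2\int c_g\log(c_g/c)$. The copula density of a normal mixture is positive, so
this bound is infinite whenever $c$ vanishes on a set of positive measure.
Theorem~\ref{thm:main} includes such targets.
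\end{note}

\section{Approximation properties in the uniform norm}\label{S:sup}

\subsection{Uniform approximation of continuous copula densities}

The same mixtures satisfy two corrected forms of (C).

\begin{theorem}\label{thm:sup}
Let $c$, $H$, $q_n$ and $c_n$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $c$ is continuous on $(0,1)^M$ and the $h_i$ are continuous and
positive, then $q_n\to c$ uniformly on compact subsets of $(0,1)^M$.
\item[(ii)] If $c$ extends continuously to $[0,1]^M$, then
$\|c_n-c\|_\infty\to0$, with no further condition on $H$.
\end{enumerate}
\end{theorem}

\begin{note}
We have $c_n=B_{G_n}g_n$, where $G_n$ is the CDF of $g_n$. So $c_n$ has the
form \eqref{eq:q}, with bounded positive marginal densities that vary with
$n$. Unlike $q_n$, it is always a copula density.
\end{note}

\subsection{Failure of uniform approximation with fixed marginals}

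Proposition~\ref{prop} shows that (C) cannot be rescued by asking for a
smoother $c$, or by a better fixed choice of positive $h_i$. The norm is the
essential supremum, so the choice of versions of the densities plays no role.

\begin{proposition}\label{prop}
Let $M\ge2$, and let $g$ range over all normal mixtures.
\begin{enumerate}
\item[(i)] If the $H_i$ are standard normal, then every copula density $c$
satisfies
\[
 \inf_g\|B_Hg-c\|_\infty\ \ge\ \tfrac12\,(1-\operatorname{ess\,inf}c).
\]
The right side is positive unless $c=1$ almost everywhere.
\item[(ii)] There is a copula density $c$, continuous on $[0,1]^M$, such that
$\inf_g\|B_Hg-c\|_\infty>0$ for every $H$ with positive marginal densities.
\end{enumerate}
\end{proposition}

For example, with standard normal $H_i$, the polynomial copula density
$1+(2u_1-1)(2u_2-1)$ is at distance at least $1/2$ from every function of the
form \eqref{eq:q}. The argument for (C) in \citet{KK} infers uniform
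approximation from $L_1$ approximation and continuity, and this is the step
that fails.

\section{Conclusion}\label{S:concl}

Rounding with added noise and attaching marginals are both linear operations
that preserve densities. For such operations, a pointwise lower bound on
continuous test densities gives $L_1$ convergence on all densities, and this
accounts for the whole $L_1$ approximation theorem. Uniform approximation is
also available for targets that are continuous on the closed cube, provided
that the mixture is transformed by its own marginals. The construction uses up
to $(2n^3+1)^M$ components, and we make no claim about rates or parsimony.

\appendix
\section{Proofs}\label{app}

\subsection*{The main result}

\begin{proof}[\textbf{Lemma~\ref{lem}}]
Let $b$ be a continuous density with compact support in $D$. Since $T_nb$ and
$Tb$ have the same integral,
\[
 \|T_nb-Tb\|_1=2\int(Tb-T_nb)^+ .
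\]
The integrand is at most $Tb$ and tends to zero almost everywhere, so the
integral tends to zero. Splitting a function into its positive and negative
parts shows that $T$ and $T_n$ have norm at most one. Hence
$\limsup_n\|T_nf-Tf\|_1\le2\|f-b\|_1$. The right side can be made arbitrarily
small: approximate $f$ in $L_1(D)$ by a continuous function with compact
support, take its absolute value, and normalize.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:dense}}]
Let $b$ be a continuous density. Substituting $y=x+z/n$ in \eqref{eq:S} gives
\begin{equation}\label{eq:sub}
 S_nb(x)=\int b(x+z/n)\,\phi(z_n)\dd z,
 \qquad z_n=n\bigl(\rho_n(x+z/n)-x\bigr).
\end{equation}
As soon as $x+z/n\in[-n,n]^M$, we have $|z_n-z|\le\sqrt M/n$. The integrand
therefore tends to $b(x)\phi(z)$, and Fatou's lemma gives
$\liminf_nS_nb(x)\ge b(x)$. Apply Lemma~\ref{lem} with $D=\R^M$, $T_n=S_n$ and
$T$ the identity.
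\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:cont}}]
Let $G_n$ and $F$ be the CDFs of $g_n$ and $f$. The marginal densities satisfy
$\|g_{n,i}-f_i\|_1\le\|g_n-f\|_1\to0$, so $G_{n,i}\to F_i$ uniformly. It is
enough to show that every subsequence has a further subsequence along which
the conclusion holds. We may therefore assume that $g_{n,i}\to f_i$ almost
everywhere for each $i$. Then $A_{G_n}b\to A_Fb$ almost everywhere for every
continuous $b$ with compact support in $D=(0,1)^M$. Lemma~\ref{lem} gives
$A_{G_n}c_f\to A_Fc_f=f$ in $L_1$. Since $A_{G_n}$ is an isometry,
\[
 \|c_{g_n}-c_f\|_1=\|g_n-A_{G_n}c_f\|_1\longrightarrow\|f-f\|_1=0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:main}}]
The density $f=A_Hc$ vanishes where $p_H$ does. By \eqref{eq:iso} and
Theorem~\ref{thm:dense},
\[
 \|q_n-c\|_1=\|g_n\mathbf 1_{\{p_H>0\}}-f\|_1\le\|g_n-f\|_1\to0,
\]
which is (i). Theorem~\ref{thm:cont} gives (ii) because $c_f=c$, and it gives
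(iii) because $c$ is its own copula density.
\end{proof}

This completes the proof of (A) and (B).

\subsection*{The uniform norm}
Below, $\varphi$ and $\Phi$ are the univariate standard normal density and
CDF.

\begin{proof}[\textbf{Theorem~\ref{thm:sup}}]
(i) Here $\F_H$ is a homeomorphism of $\R^M$ onto $(0,1)^M$, the density
$f=A_Hc$ is continuous, and $p_H$ is continuous and positive. Since
$q_n-c=B_H(g_n-f)$, it suffices to show that $g_n\to f$ uniformly on compact
sets. Equivalently, we show that $g_n(x_n)\to f(x)$ whenever $x_n\to x$.

Write $g_n(x_n)$ as in \eqref{eq:sub}, with $f$ and $x_n$ in place of $b$ and
$x$, and let $n$ be large. On $\{|z|\le n\}$ the factor $f(x_n+z/n)$ is
bounded uniformly in $n$, and $|z_n-z|\le1$, so
$\phi(z_n)\le e^{1/2-|z|^2/4}$. By dominated convergence, this region
contributes $f(x)$ in the limit.

The remaining region corresponds to $|y-x_n|>1$ in \eqref{eq:S}, and there
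$|\rho_n(y)-x_n|\ge1/2$. Otherwise $\rho_n(y)$ would lie in $(-n,n)^M$, which
forces $|\rho_n(y)-y|\le\sqrt M/n^2<1/2$ and contradicts $|y-x_n|>1$. So this
region contributes at most $n^Me^{-n^2/8}$, which tends to zero.

(ii) Let $U$ be uniform on the cube, let $Z$ be an independent standard normal
vector, and put $Y=\rho_n(\F_H^{-1}(U))+Z/n$. Given $U_i=s$, the variable
$Y_i$ has density
\[
 k_i(s,t)=n\,\varphi\bigl(n(t-\rho_n(H_i^{-1}(s)))\bigr),\qquad t\in\R.
\]
Changing variables in \eqref{eq:S}, and then using the uniform marginals of
$c$, gives
\[
 g_n(y)=\int_{(0,1)^M}c(u)\prod_ik_i(u_i,y_i)\dd u,
 \qquad g_{n,i}(t)=\int_0^1k_i(s,t)\dd s .
\]
Thus $Y_i$ has density $g_{n,i}$, and $V_i=G_{n,i}(Y_i)$ is uniform. By Bayes'
formula, given $V=v$ the $U_i$ are independent with densities
$k_i(\cdot,y_i)/g_{n,i}(y_i)$, where $y_i=G_{n,i}^{-1}(v_i)$. With these
versions of the conditional laws,
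\begin{equation}\label{eq:cond}
 c_n(v)=\frac{g_n(y)}{\prod_ig_{n,i}(y_i)}=E[c(U)\mid V=v]
 \qquad\text{for all }v\in(0,1)^M .
\end{equation}

For $t<t'$, the ratio $k_i(s,t')/k_i(s,t)$ is nondecreasing in $s$. The
conditional density at $t'$ minus that at $t$ therefore changes sign at most
once, from negative to positive. Hence $\Pr(U_i>a\mid V_i=w)$ is nondecreasing
in $w$ for each $a$. For $\delta>0$ and $v_i+2\delta<1$, it follows that
\begin{align*}
 \delta\Pr(U_i>v_i+2\delta\mid V_i=v_i)
 &\le\int_{v_i}^{v_i+\delta}\Pr(U_i>w+\delta\mid V_i=w)\dd w\\
 &\le\Pr(U_i>V_i+\delta).
\end{align*}
If $v_i+2\delta\ge1$, the left side is zero. The lower tail is bounded in the
same way. Let $\omega$ be the modulus of continuity of $c$ for the maximum
norm on the cube. Then \eqref{eq:cond} yields
\[
 \|c_n-c\|_\infty\le\omega(2\delta)
 +\frac{\|c\|_\infty}{\delta}\sum_{i=1}^M\Pr(|U_i-V_i|>\delta).
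\]
As $n\to\infty$, we have $Y_i\to H_i^{-1}(U_i)$, and $G_{n,i}\to H_i$
uniformly by Theorem~\ref{thm:dense}. So $V_i\to U_i$ almost surely, and the
sum tends to zero. Finally let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{prop}}]
Let $g$ be as in \eqref{eq:q}, with marginal densities $g_1,\dots,g_M$. In
both parts we may assume that $\varepsilon=\|B_Hg-c\|_\infty<1$. Then, almost
everywhere,
\begin{equation}\label{eq:sandwich}
 |g-A_Hc|\le\varepsilon p_H
 \qquad\text{and}\qquad
 (1-\varepsilon)h_i\le g_i\le(1+\varepsilon)h_i,
\end{equation}
where the second statement follows by integrating the first.

(i) The bounds $g_i\le(1+\varepsilon)\varphi$ force each component of $g$
either to have $\sigma_r<1$ or to equal $\phi$. Let $\alpha$ be the total
weight of the components equal to $\phi$. Then $g_1(t)/\varphi(t)\to\alpha$ as
$t\to\infty$, so $\alpha\ge1-\varepsilon$. But $B_Hg\ge\alpha$ everywhere, and
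hence $c\ge1-2\varepsilon$ almost everywhere.

(ii) Put $\psi(s)=\max\{-1,\min\{1,6s-3\}\}$ and $c(u)=1+(2u_1-1)\psi(u_2)$.
This is a continuous copula density, and it equals $2(1-u_1)$ when
$u_2\le1/3$.

Let $\sigma=\max_r\sigma_r$, and let $m$ be the largest second coordinate of
$\mu_r$ among the components with $\sigma_r=\sigma$. Then
$g_2(t)e^{(t-m)^2/(2\sigma)}$ has a finite positive limit as $t\to\infty$. By
\eqref{eq:sandwich}, $h_2(t)e^{(t-m)^2/(2\sigma)}$ is essentially bounded away
from zero and infinity for large $t$. At most one pair $(m,\sigma)$ has this
property, so the pair is determined by $H$ and does not depend on $g$.

Let $X$ have density $g$, and put $a=H_2^{-1}(1/3)$. By \eqref{eq:sandwich},
for almost every $t$,
\[
 \Pr(X_2\le a\mid X_1=t)\le\frac{2(1-H_1(t))+\varepsilon}{3(1-\varepsilon)} .
\]
The conditional law on the left is a mixture of the normal laws with means
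$\mu_{r,2}$ and variances $\sigma_r$. As $t\to\infty$, the weights of those
with $\sigma_r<\sigma$ tend to zero, and the others have means at most $m$.
Therefore
\[
 \frac{\varepsilon}{3(1-\varepsilon)}
 \ \ge\ \Phi\Bigl(\frac{a-m}{\sqrt\sigma}\Bigr).
\]
The right side is positive and depends only on $H$.
\end{proof}

\end{document}
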